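# Two switchings suffice: the exact switching budget of networked switched systems under deception attack and DoS attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many switchings are needed to make a networked switched linear system globally asymptotically stable in mean square under bounded Bernoulli deception attack and Bernoulli denial-of-service (DoS) attack. Stability includes the requirement that small initial states give a small expected peak. The state matrices are invertible, a mode of least spectral radius $\rho$ is controllable, and the attacker can forge the state but not the mode label. Let $\theta$ be the probability that a packet is lost or forged. Over all deterministic causal controllers and state-dependent switching laws, the least number of switchings is 0 if $\rho<1$, and no finite number suffices if $\theta\rho^2\ge1$. In between, it is 1 if the deception probability is below one half and 2 otherwise. These values are attained with any prescribed dwell time. In the two-switching regime with $\rho>1$, under disturbances of small size $\delta$, a residual error polynomial in $\delta$ is achieved with switching frequency of order $1/\ln(1/\delta)$, and this order is optimal.

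## 1 Introduction

A switched system has two design variables, the control input and the switching signal. The latter is usually regarded as an actuator, since a suitable alternation of unstable subsystems may be stable (Jungers and Mason, 2017).

When the loop is closed over a network, the measurements may be blocked or falsified. Random losses impose a critical loss probability determined by the unstable dynamics (Sinopoli et al., 2004), and predictor-based controllers have been developed for switched systems under DoS attack (Zhao et al., 2025). Falsified data are harder to handle, because the receiver does not know which packets to discard. Fawzi et al. (2014) showed that exact reconstruction fails once half of the sensors are attacked. Chen et al. (2022) studied filtering with adversarial corruptions at random times. Among the defenses are intermittent cryptographic authentication (Khazraei and Pajic, 2020) and topology switching that exposes stealthy attacks (Mao et al., 2017).

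The closest work is Zhao et al. (2024). There the state and the mode label travel over a channel subject to Bernoulli deception and DoS attacks, and only the state can be forged. A time-dependent switching law gives practical stability. For asymptotic stability, a mixed-switching strategy is proposed under sufficient matrix inequalities. It turns the controller off near the origin and switches among the open-loop subsystems. That paper points to the reduction of the number of switchings as a difficulty. It also remarks, without proof, that asymptotic stability is out of reach for a non-switched system.

If no subsystem is Schur stable and all are invertible, open-loop switching must in general continue forever, and for many plants it cannot succeed at all. This leads to a question: *what is the least number of switchings that eliminates the effect of the deception attack?*

The answer rests on a second role of the switching signal. The switching law sees the true state and its label cannot be forged, so each switching is an authentic message to the controller. That event times carry information is well known (Kofman and Braslavsky, 2006; Khojasteh et al., 2018), as is communication through the plant (Sahai and Mitter, 2006). To our knowledge, the number of such messages needed against a deception attack has not been studied.

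The contributions are as follows. They concern deterministic schemes and, unless stated otherwise, plants with invertible state matrices and a controllable mode of least spectral radius.

1) The least number of switchings for asymptotic stability in the sense of Definition 1 is computed exactly, boundary cases included. It is always 0, 1, 2 or $\infty$. Without invertibility, every value occurs and finiteness is undecidable.

2) Explicit strategies attain this number with any dwell time. They work even when all subsystems are identical and unstable. If the label can also be forged and the input matrices have full column rank, feedback stabilizes nothing that switching alone does not.

3) In the two-switching regime, for exponentially unstable subsystems, the optimal order of the switching frequency under small disturbances is determined.

Section 2 describes the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

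*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho(A)$ is the spectral radius. Time intervals consist of integers. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the system matrices, the attack probabilities and the design parameters $K,h,L$ of Section 3.2.

## 2 Problem formulation

Consider the switched linear system
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $\sigma(k)\in\mathcal M=\{1,\dots,m\}$, $m\ge2$. The modes are numbered so that
$$\rho:=\rho(A_1)=\min_{p\in\mathcal M}\rho(A_p).$$

**Assumption 1.** Every $A_p$ is invertible, and $(A_1,B_1)$ is controllable.

At time $k$ the packet $(x(k),\sigma(k))$ is sent to the controller. Its second entry is called the *label*. The attacks are governed by mutually independent Bernoulli variables $\alpha(k),\beta(k)$, $k\ge0$, with means $\bar\alpha\in(0,1]$ and $\bar\beta\in[0,1)$.

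**Deception attack:** If $\alpha(k)=1$ and $\beta(k)=0$, the packet is *forged*. The label is unchanged, and the state is replaced by a vector $x_a(k)$ in the ball $\mathbb B=\{y:\|y\|\le\gamma\}$, where $\gamma>0$ is known.

**DoS attack:** If $\beta(k)=1$, the packet is *lost*, whatever the value of $\alpha(k)$.

All other packets are *genuine*. A packet fails to be genuine with probability
$$\theta=1-(1-\bar\alpha)(1-\bar\beta).$$
The controller receives $\pi(k)=\varnothing$ for a lost packet. Otherwise it receives $\pi(k)=(y(k),\sigma(k))$, where $y(k)$ is $x(k)$ or $x_a(k)$.

A *scheme* consists of deterministic Borel maps
$$\sigma(k)=S_k(x(0),\dots,x(k)),\qquad u(k)=U_k(\pi(0),\dots,\pi(k)).$$
An *attack* chooses $x_a(k)\in\mathbb B$ using the scheme, $x(0)$, the variables $\alpha(j),\beta(j)$ for $j\le k$, and independent private randomness. In particular, the attacker knows the state. A *switching* is a time $k\ge1$ with $\sigma(k)\ne\sigma(k-1)$.

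**Remark 1.** This is the information pattern of the mixed-switching strategy of Zhao et al. (2024), with arbitrary nonlinear and dynamic laws allowed. Invertibility is automatic for sampled continuous-time subsystems.

**Definition 1.** A scheme is *stabilizing*, that is, it makes (1) globally asymptotically stable in mean square, if the following hold.

- **(S)** For every $\epsilon>0$ there is $r>0$ such that $\mathbb E\sup_k\|x(k)\|^2\le\epsilon$ for all $\|x(0)\|\le r$ and all attacks.
- **(C)** $\mathbb E\|x(k)\|^2\to0$ for every $x(0)$ and every attack.

**Definition 2.** The *switching budget* $N^*$ is the least $N$ such that some stabilizing scheme almost surely makes at most $N$ switchings, for every $x(0)$ and every attack. If there is no such $N$, then $N^*=\infty$.

**Remark 2.** The formal definition in Zhao et al. (2024) asks only for (C). Condition (S) adds Lyapunov stability in the mean, in the form surveyed by Kozin (1969). It prevents the controller from throwing an arbitrarily small state out of $\mathbb B$ merely to obtain a trustworthy measurement. The lower bounds $N^*\ge1$ and $N^*\ge2$ below use (S), while the case $N^*=\infty$ uses only (C).

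## 3 Main results

### 3.1 The switching budget

**Theorem 1.** *Under Assumption 1,*
$$N^*=\begin{cases}0,&\rho<1,\\ 1,&\rho\ge1,\ \ \theta\rho^2<1,\ \ \bar\alpha<1/2,\\ 2,&\rho\ge1,\ \ \theta\rho^2<1,\ \ \bar\alpha\ge1/2,\\ \infty,&\theta\rho^2\ge1.\end{cases}$$
*The value is unchanged if any fixed dwell time is imposed.*

**Proof.** See Appendix A. ∎

**Remark 3.** If some finite budget suffices, then two switchings suffice. The inequality $\theta\rho^2<1$ is the classical limit for a channel that merely loses packets with probability $\theta$. Thus, with two switchings, an unrecognized forgery costs no more than a loss in the stabilizability condition. The theorem also confirms the remark of Zhao et al. (2024) on non-switched systems, when $\rho\ge1$ and stability includes (S).

The first corollary shows that the label is useful only if it is both authentic and state-dependent. The second shows that invertibility cannot be dropped. Neither uses Assumption 1.

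**Corollary 1.** *Let every $B_p$ have full column rank. Suppose that forged packets may carry arbitrary labels, or that switching laws may depend on time only. Then a stabilizing scheme, with any number of switchings, exists if and only if there is one with $u\equiv0$.*

**Corollary 2.** *Let $A_p=2Z_p$ with integer matrices $Z_p$, let $B_p=I$, and let $\theta\ge1/4$. Then $N^*$ is the least number of index changes in a vanishing product $Z_{p_k}\cdots Z_{p_0}$, and is $\infty$ if no product vanishes. Consequently, over such systems $N^*$ takes every nonnegative integer value, and it is undecidable whether $N^*<\infty$.*

Both are proved at the end of Appendix A.

### 3.2 Strategies with one and two switchings

Choose $K$ such that $F=A_1+B_1K$ satisfies $F^n=0$. Fix an integer $h\ge n$, at least as large as the desired dwell time. The times $h,2h,\dots$ are called *grid times*, and all switchings will occur at them. Fix
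$$L\ge\max\{2,\ \|A_1\|+\|B_1K\|,\ \|A_2\|+\|B_2K\|,\ \|A_2^{-1}\|\}.$$
The controller is
$$u(k)=K\hat x(k),\qquad \hat x(k)=\begin{cases}y(k),&\text{if packet $k$ is adopted},\\ F\hat x(k-1),&\text{otherwise},\end{cases}\tag{2}$$
with $\hat x(-1)=0$.

The system starts in mode 2 and switches to mode 1 at
$$k_1=\min\{\text{grid times }k:\ \|x(k)\|>\gamma L^{-3k}\}.\tag{3}$$
Let $s(k)$ be the latest grid time up to $k$ at which label 2 was received, with $s(k)=0$ if there is none. Set
$$R(k)=\gamma L^{k-4s(k)}.\tag{4}$$
A received packet with label 1 is *certified* if $\|y(k)\|>\gamma$, and *plausible* if $\|y(k)\|\le\min\{\gamma,R(k)\}$. A certified packet is necessarily genuine.

Both strategies adopt the first certified packet and none after it. Until then they act as follows.

***Strategy 1 (vote):*** The controller computes $z(k+1)=A_1z(k)+B_1u(k)$ with $z(0)=0$. A plausible packet casts one vote for the vector $A_1^{-k}(y(k)-z(k))$. It is adopted if this vector then has strictly more votes than any other. There is no second switching.

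***Strategy 2 (trial and receipt):*** A plausible packet is adopted if it arrives at a grid time. The system returns to mode 2 for good at
$$k_2=\min\{\text{grid times }k>k_1:\ x(k)=0\}.$$

**Theorem 2.** *Let Assumption 1 hold, $\rho\ge1$ and $\theta\rho^2<1$. Use Strategy 2, or use Strategy 1 with $\bar\alpha<1/2$. Then for every $x(0)$ and every attack, the state almost surely vanishes from some time on, and for all $k\ge0$,*
$$\mathbb E\sup_{j\ge k}\|x(j)\|^2\le C\,(\gamma+\|x(0)\|)^2\,\min\{1,\|x(0)\|/\gamma\}^{c}\,e^{-ck}.\tag{5}$$

**Proof.** See Appendix B. ∎

**Remark 4.** The first switching tells the controller that the state is nonzero, and its time bounds the size of the state. The radius (4) plays the role of the zoom variable of Brockett and Liberzon (2000). The second switching tells the controller that a trial has succeeded. When genuine packets outnumber forged ones, a vote replaces this receipt.

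### 3.3 Switching frequency under disturbances

Strategies 1 and 2 use exact equalities, which is possible because (1) is free of noise. The mechanism survives without them. Consider
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+w(k),\qquad x(0)=0,\tag{6}$$
where the attack also chooses $w(k)$ with $\|w(k)\|\le\delta\gamma$, and $\delta\in(0,1)$ is known. Let $N(k)$ count the switchings up to time $k$. The *asymptotic bound* and the *switching frequency* of a scheme are
$$\psi=\sup_{\text{attacks}}\limsup_{k\to\infty}\mathbb E\|x(k)\|^2,\qquad f=\sup_{\text{attacks}}\limsup_{k\to\infty}\frac{\mathbb EN(k)}{k}.$$

***Strategy 3 (hysteresis):*** Start in mode 2. At a grid time, switch from 2 to 1 if $\|x(k)\|>\gamma\delta^{1/2}$, and from 1 to 2 if $\|x(k)\|\le\gamma\delta^{3/4}$. Use the controller (2), with (4) replaced by
$$R(k)=\gamma\delta^{1/2}(L+1)^{k-s(k)}.$$
Adopt certified packets at all times and plausible packets at grid times, with one exception: after adopting a certified packet at time $j$, adopt nothing in $(j,j+n)$.

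**Theorem 3.** *Consider (6) with $\rho>1$.*

*(a) If Assumption 1 holds and $\theta\rho^2<1$, then for all sufficiently small $\delta$, Strategy 3 has dwell time $h$ and*
$$\psi\le C\gamma^2\delta^c,\qquad f\le \frac{C}{\ln(1/\delta)}.$$

*(b) If $\bar\alpha\ge1/2$, every scheme satisfies*
$$f+\frac{\psi}{\gamma^2}\ge\frac1{2\ell},\qquad \ell=\Big\lfloor\frac{\ln(1/\delta)}{\ln\rho}\Big\rfloor+2.$$

**Proof.** See Appendix C. ∎

**Remark 5.** When both parts apply, the least frequency compatible with the bound on $\psi$ in (a) has exact order $1/\ln(1/\delta)$ as $\delta\to0$. A scheme with a finite budget has $f=0$, so its asymptotic bound is at least $\gamma^2/(2\ell)$.

## 4 Examples

### 4.1 Example 1

Let $n=1$, $A_1=A_2=1.1$, $B_1=B_2=1$ and $\bar\beta=0$. Switching has no physical effect here, so no strategy that turns the controller off near the origin is stabilizing. By Corollary 1, no scheme with a time-dependent switching law is stabilizing either. Nevertheless, Theorem 1 gives $N^*=1$ for $0<\bar\alpha<1/2$ and $N^*=2$ for $1/2\le\bar\alpha<100/121$.

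### 4.2 Example 2

The mixed-switching example of Zhao et al. (2024) has
$$A_1=\begin{bmatrix}-0.35&0.70\\0.92&0.56\end{bmatrix},\quad A_2=\begin{bmatrix}0.96&0.33\\0.36&-0.34\end{bmatrix},\quad B_1=\begin{bmatrix}0.48&0.51\\-0.79&0.06\end{bmatrix}.$$
All three matrices are invertible, and $\rho(A_1)\approx1.0275<\rho(A_2)\approx1.0457$. Take $\bar\beta=0.13$ and put $\alpha_c=(\rho^{-2}-0.13)/0.87\approx0.939$. Theorem 1 gives the following budgets.

| Deception probability | $0<\bar\alpha<1/2$ | $1/2\le\bar\alpha<\alpha_c$ | $\bar\alpha\ge\alpha_c$ |
|---|---|---|---|
| $N^*$ | 1 | 2 | $\infty$ |

With $u\equiv0$, convergence from almost every initial state would require infinitely many switchings, by the argument for (A.1) below.

## 5 Conclusion

Under Assumption 1 and with authentic labels, the number of switchings needed to eliminate a bounded Bernoulli deception attack in the presence of DoS attack has been found exactly. Whenever it is finite, it is at most two: one switching activates the controller and one confirms its success. In the two-switching regime with $\rho>1$, small disturbances turn this finite count into a frequency of order $1/\ln(1/\delta)$. Randomized schemes, unbounded forgeries, and schemes with unlimited switchings when $\theta\rho^2\ge1$ are not covered here.

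## Appendix A. Proof of Theorem 1

If $\rho<1$, take $\sigma\equiv1$ and $u\equiv0$. The other upper bounds follow from Theorem 2, since (5) implies (S) and (C). It remains to prove the lower bounds, for which no dwell time is assumed.

Let $\Sigma$ be the countable set of eventually constant switching signals, and put $\Phi_\varsigma(k)=A_{\varsigma(k-1)}\cdots A_{\varsigma(0)}$. Invertibility and $\|A_p^k\|\ge\rho^k$ give $\inf_k\rho^{-k}\|\Phi_\varsigma(k)\|>0$ for each $\varsigma\in\Sigma$. Hence $\{v:\rho^{-k}\Phi_\varsigma(k)v\to0\}$ is a proper subspace. A countable union of proper subspaces has measure zero, so there is a unit vector $v$ with
$$\rho^{-k}\Phi_\varsigma(k)v\not\to0\qquad\text{for every }\varsigma\in\Sigma.\tag{A.1}$$

**Lemma 1.** *If a scheme satisfies (S), there is $r>0$ such that the following holds for each $\|x(0)\|\le r$. The first switching time $T\le\infty$ and the mode entered at that time are almost surely constant and do not depend on the attack. Moreover, $x(k)=A_{\sigma(0)}^kx(0)$ for $k\le T$.*

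**Proof.** Call $(\pi(0),\dots,\pi(k))$ a *$p$-record* if each entry lies in $\mathbb B\times\{p\}$ or, when $\bar\beta>0$, equals $\varnothing$. Let $\tau_p\le\infty$ be the least $k$ for which some $p$-record gives $B_pu(k)\ne0$. If $\tau_p<\infty$, fix such a record and write $b_p=B_pu(\tau_p)$. Let $\kappa_p>0$ be the probability that packets $0,\dots,\tau_p$ are lost where this record has $\varnothing$ and forged elsewhere.

Take $r$ so small that (S) holds with $\epsilon=\gamma^2$. Given $\|x(0)\|\le r$, let $p=S_0(x(0))$. Define $T$ as the first switching time along the free trajectory $A_p^kx(0)$.

We claim that almost surely $x(k)=A_p^kx(0)\in\mathbb B$ for $k\le\min\{T,\tau_p\}$. If this holds up to some $k<\min\{T,\tau_p\}$, the controller has received a $p$-record, so $B_pu(k)=0$. Then $x(k+1)=A_p^{k+1}x(0)$ is deterministic, and it lies in $\mathbb B$ by the choice of $r$. This proves the claim.

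Suppose $\tau_p<T$. The attack that plays the fixed record produces
$$x(\tau_p+1)=A_p^{\tau_p+1}x(0)+b_p$$
with probability at least $\kappa_p$. Since $\tau_p$, $b_p\neq0$ and $\kappa_p$ depend only on $p$, this contradicts (S) once $r$ is small enough. Hence $T\le\tau_p$. ∎

The next lemma is the symmetrization argument for arbitrarily varying channels (Csiszár and Narayan, 1988).

**Lemma 2.** *Let $\bar\alpha\ge1/2$, and let $\Delta(k)$ be a given sequence of vectors. Two copies $(x,\sigma)$ and $(x',\sigma')$ of the closed loop, each under an admissible attack, can be coupled so that they receive the same packet at every time $k$ at which*
$$\sigma(k)=\sigma'(k),\qquad x'(k)-x(k)=\Delta(k),\qquad x(k),x'(k)\in\mathbb B.$$

**Proof.** Use the same $\beta(k)$ in both copies. Take independent uniform variables $\xi(k)$ on $[0,1]$. Set $\alpha(k)=1$ exactly when $\xi(k)<\bar\alpha$, and $\alpha'(k)=1$ exactly when $\xi(k)\ge1-\bar\alpha$.

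Let $(x_a,x_a')$ be $(x+\Delta,\,x')$ if $\xi<1/2$ and $(x,\,x'-\Delta)$ otherwise, with each vector projected onto $\mathbb B$. In either copy, $\xi(k)$ can be generated from that copy's deception variable and private randomness, so both attacks are admissible. Under the stated conditions, a packet that is not lost carries $x'(k)$ in both copies if $\xi(k)<1/2$, and $x(k)$ in both copies otherwise. ∎

**Case 1: $\rho\ge1$ implies $N^*\ge1$.** Suppose a stabilizing scheme never switches. For small $a>0$ and $x(0)=av$, Lemma 1 gives $x(k)=aA_p^kv$ for some $p$. By (A.1), this contradicts (C).

**Case 2: $\rho\ge1$ and $\bar\alpha\ge1/2$ imply $N^*\ge2$.** Suppose a stabilizing scheme switches at most once. Choose $r$ as in Lemma 1, and so small that (S) holds with $\epsilon=\gamma^2/4$. For $x(0)=av$ with $0<a\le r$, the entire switching signal is deterministic and independent of the attack. As $\Sigma$ is countable, two values $a\ne b$ give the same signal $\varsigma$.

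Apply Lemma 2 to $x(0)=av$, $x'(0)=bv$ and $\Delta(k)=(b-a)\Phi_\varsigma(k)v$. Let $G$ be the event that both trajectories stay in $\mathbb B$ forever. Markov's inequality gives $\mathbb P(G)\ge1/2$. On $G$, induction shows that the two controllers receive the same packets and that $x'(k)-x(k)=\Delta(k)$ for all $k$. Thus
$$\mathbb E\|x'(k)-x(k)\|^2\ge\tfrac12\|\Delta(k)\|^2\not\to0,$$
which contradicts (C).

**Case 3: $\theta\rho^2\ge1$ implies $N^*=\infty$.** Suppose a scheme makes at most $N$ switchings, and use the attack $x_a\equiv0$. Let $\mathbb Q$ be the law under which packets are independently lost with probability $\bar\beta/\theta$ and forged otherwise. Any nonnegative function $g$ of the first $k$ packet types satisfies
$$\mathbb Eg\ge\theta^k\,\mathbb E_{\mathbb Q}\,g.\tag{A.2}$$
In particular, there are at most $N$ switchings $\mathbb Q$-almost surely.

Let $G(a,\varsigma)$ be the set of sequences of packet types for which $x(0)=av$ produces the signal $\varsigma$. For each $a>0$, some $\varsigma\in\Sigma$ has $\mathbb Q(G(a,\varsigma))>0$. One signal $\varsigma$ therefore serves uncountably many $a$. Uncountably many events of positive probability cannot have pairwise null intersections. So there are $a\ne b$ such that $G=G(a,\varsigma)\cap G(b,\varsigma)$ has $\mathbb Q(G)>0$.

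Run the system from $av$ and from $bv$ with the same packet types. On $G$, $\mathbb Q$-almost surely, the two controllers receive the same packets and apply the same inputs. By (A.2),
$$\mathbb E\|x'(k)-x(k)\|^2\ge\mathbb Q(G)\,(b-a)^2\,\theta^k\|\Phi_\varsigma(k)v\|^2.$$
Since $\theta^k\ge\rho^{-2k}$, the right side does not tend to zero by (A.1). Hence (C) fails. ∎

**Proof of Corollary 1.** Take a stabilizing scheme. From $x(0)=0$, condition (S) forces $x\equiv0$, and hence $u\equiv0$, almost surely under every attack.

Consider a finite record of packets that can occur from some initial state and whose vectors all lie in $\mathbb B$. Under either hypothesis of the corollary, some attack produces this record from $x(0)=0$ with positive probability. So the controller outputs zero on every such record.

The induction in Lemma 1 now shows that for $\|x(0)\|\le r$ the trajectory is deterministic, stays in $\mathbb B$ and has $u\equiv0$. For larger $x(0)$, use $u\equiv0$ and the switching signal of $rx(0)/\|x(0)\|$. By linearity, this scheme is stabilizing. The converse is immediate. ∎

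**Proof of Corollary 2.** A vanishing product with $N$ index changes, run with $u\equiv0$, is a stabilizing scheme with $N$ switchings.

Suppose no product with at most $N$ changes vanishes. A nonzero integer matrix has norm at least 1, so $\|\Phi_\varsigma(k)\|\ge2^k$ for every signal with at most $N$ switchings. Then (A.1) holds for these signals with 2 in place of $\rho$, and the argument of Case 3 gives $N^*>N$.

The matrices $Z_p=I-e_pe_p^T$, $p=1,\dots,n$, with $e_p$ the coordinate vectors and $n\ge2$, give $N^*=n-1$. A zero matrix gives $N^*=0$. Finally, Paterson (1970) proved that no algorithm decides whether a finite set of $3\times3$ integer matrices has a vanishing product. ∎

## Appendix B. Proof of Theorem 2

By scaling, let $\gamma=1$. If $x(0)=0$, no switching occurs, nothing is adopted and $x\equiv0$. So let $x(0)\ne0$, and write $X=1+\|x(0)\|$ and $M=\sup_k\|x(k)\|$.

**Step 1: A priori bounds.** For $k\le k_1$ we have $x(k)=A_2^kx(0)$, so $L^{-k}\|x(0)\|\le\|x(k)\|\le L^k\|x(0)\|$. By (3), $k_1$ is finite and deterministic, and
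$$L^{-4k_1}<\|x(0)\|,\qquad\max_{k\le k_1}\|x(k)\|\le L^hX.\tag{B.1}$$

While the mode is 1, $s(k)$ equals $s:=s(k_1)<k_1$. If $s>0$, then $\|x(s)\|\le L^{-3s}$ and $\hat x(s)=0$. Consequently,
$$\|x(k)\|\le L^{-2s}\ \ (k\le s),\qquad\max\{\|x(k)\|,\|\hat x(k)\|\}\le L^{k-4s}\ \ (k\ge s).\tag{B.2}$$
The first bound uses $\|A_2^{-1}\|\le L$. The second follows by induction, because an adopted packet is either plausible or carries $x(k)$. If $s=0$, then $R(k)\ge1$ in mode 1. In both cases, every genuine packet with label 1 is plausible or certified.

**Step 2: The estimate becomes exact.** For Strategy 2, let $k_1+D$ be the first grid time from $k_1$ on at which the packet is genuine. For Strategy 1, let $D$ be the least $d\ge0$ such that genuine packets outnumber forged ones in $[k_1,k_1+d']$ for every $d'\ge d$. By minimality, packet $k_1+D$ is genuine in this case too. We have
$$\mathbb P(D\ge d)\le Ce^{-cd}.\tag{B.3}$$
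For Strategy 2 this holds because $\theta<1$. For Strategy 1, the excess of genuine over forged packets is a random walk with bounded steps of mean $(1-\bar\beta)(1-2\bar\alpha)>0$. Hoeffding's inequality and a union bound then give (B.3).

Let $t$ be the earliest of $k_1+D$, the time of the first certified packet, and $k_2$, where $k_2=\infty$ for Strategy 1. We claim that
$$x(k)=\hat x(k)=F^{k-t}x(t)\qquad\text{for all }k\ge t.\tag{B.4}$$

If $t=k_2$, all adoptions took place at grid times up to $k_2-h$. Thus $\hat x(t)=0=x(t)$, and nothing is adopted later.

If $t<k_2$, packet $t$ is genuine and has label 1. It suffices to show that this packet is adopted and that no later packet with $y(k)\ne x(k)$ is adopted. Indeed, $x$ and $\hat x$ then evolve together under $F$ in mode 1, and both vanish when the mode returns to 2. There are three situations.

- If packet $t$ is certified, it is adopted and no later packet is.
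- Otherwise $t=k_1+D$. In Strategy 1, $x(k)-z(k)=A_1^{k-k_1}x(k_1)$ for $k\ge k_1$. So a plausible packet votes for $A_1^{-k_1}x(k_1)$ exactly when $y(k)=x(k)$. By Step 1 and the definition of $D$, this vector holds a strict majority from time $t$ for as long as voting continues.
- In Strategy 2 with $t=k_1+D$, packet $t$ is plausible and is adopted. No forged packet can be adopted in $(t,t+h)$. Hence $x(t+h)=F^hx(t)=0$ and $k_2=t+h$.

This proves (B.4). In particular, $x(k)=0$ for $k\ge k_1+D+n$.

**Step 3: A moment of order above two.** Choose $\lambda>\rho$ and $q>2$ with $\theta\lambda^q<1$. Then $\|A_1^i\|\le C\lambda^i$. Before time $t$ only vectors in $\mathbb B$ are adopted, so $\|u(k)\|\le C$ for $k<t$.

Let $H$ be the length of the longest run of non-genuine packets in $[k_1,k_1+D]$. For $k_1<k\le t$, let $j$ be the last time in $[k_1,k)$ with a genuine packet, or $j=k_1$ if there is none. Then $k-j\le H+1$. Also $\|x(j)\|\le L^hX$, by (B.1) or because packet $j$ is genuine and not certified. The mode is 1 on $[j,k)$, so $\|x(k)\|\le CX\lambda^H$. Together with (B.1) and (B.4), this yields
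$$M\le CX\lambda^H.$$

A union bound over the starting point $k_1+d$ of the run, combined with (B.3), gives
$$\mathbb P(H\ge i)\le\sum_{d\ge0}\min\{Ce^{-cd},\theta^i\}\le C(1+i)\theta^i.$$
Hence $\mathbb EM^q\le CX^q$. By Hölder's inequality, every event $G$ satisfies
$$\mathbb E\{M^2\mathbf 1_G\}\le CX^2\,\mathbb P(G)^{1-2/q}.\tag{B.5}$$

**Step 4: Stability and convergence.** On the event $\{s\ge k_1/2,\ D\le k_1/2\}$ we have $t\le3k_1/2$, so (B.2) and (B.4) give $M\le CL^{-k_1/2}$. If $s<k_1/2$, every packet at a grid time in $[k_1/2,k_1)$ was lost. With (B.3), the complement of the event therefore has probability at most $Ce^{-ck_1}$. By (B.5),
$$\mathbb EM^2\le CX^2e^{-ck_1}.$$

Next, $\sup_{j\ge k}\|x(j)\|=0$ unless $D>k-k_1-n$. So (B.3) and (B.5) give
$$\mathbb E\sup_{j\ge k}\|x(j)\|^2\le CX^2e^{-c(k-k_1)}\qquad(k\ge k_1).$$

Use the first estimate for $k\le2k_1$ and the second for $k>2k_1$. In both ranges the result is at most $CX^2e^{-c(k+k_1)/3}$. By (B.1), $e^{-k_1}\le\min\{1,\|x(0)\|\}^{1/(4\ln L)}$, and (5) follows. ∎

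## Appendix C. Proof of Theorem 3

Again let $\gamma=1$.

**Part (a).** Let $\delta$ be small, and put $e=x-\hat x$ and $\mu(k)=\max\{\|x(k)\|,\|\hat x(k)\|\}$. In mode 1,
$$x(k+1)-F\hat x(k)=A_1e(k)+w(k),\qquad x(k+1)=Fx(k)-B_1Ke(k)+w(k).$$
Suppose that a genuine packet is adopted at time $j$, that $j<k\le j+2h$, that the mode is 1 on $[j,k)$, and that no forged packet is adopted in $(j,k)$. Each adoption in $[j,k)$ resets $e$ to zero, so
$$\|x(k)-F\hat x(k-1)\|\le C\delta,\qquad\|x(k)-F^{k-j}x(j)\|\le C\delta.\tag{C.1}$$

**Step 1: Mode 2.** Consider a switching from 1 to 2 at time $k$. If nothing was adopted in $(k-h,k)$, then $\hat x(k)=0$. Otherwise the packets adopted there were certified, and (C.1) gives $\|e(k)\|\le C\delta$. In both cases $\mu(k)\le2\delta^{3/4}$.

Nothing is adopted in mode 2, so $\|x(k+i)\|\le2\delta^{3/4}(L+1)^i$ up to and including the next switching time. The same holds from $k=0$. Every stay in mode 2 thus lasts at least $c\ln(1/\delta)$ steps, which proves the bound on $f$.

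At any other grid time in mode 2, $\hat x=0$ and $\|x\|\le\delta^{1/2}$. So $\mu\le\delta^{1/2}$ at all grid times in mode 2, and $\|x\|\le1$ throughout mode 2. Induction as in (B.2) gives
$$\mu(k)\le R(k)\qquad\text{for all }k.\tag{C.2}$$
Hence every genuine packet with label 1 is plausible or certified.

**Step 2: Label 2 is received often.** Suppose the packet at a grid time $j$ is genuine and has label 1. Either it is adopted, or a certified packet was adopted in $(j-n,j)$. In both cases (C.1) gives $\|x(j+h)\|\le C\delta$, so $\sigma(j+h)=2$. Therefore, among genuine packets at two consecutive grid times, at least one has label 2. Considering disjoint pairs of grid times, we obtain
$$\mathbb P(k-s(k)>d)\le Ce^{-cd}.\tag{C.3}$$

**Step 3: A moment of order above two.** Take $\lambda,q$ as in Appendix B. Call $[j,j+n)$ a *lock* if a certified packet is adopted at $j$. Locks are disjoint. During a lock $\|x(k)\|\le C\|x(j)\|$, and outside the locks $\|u(k)\|\le C$.

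Every lock ends with $\|x(j+n)\|\le1$. This follows from (C.1) if the mode remains 1 during the lock. Otherwise the mode at time $j+n$ is 2, and Step 1 applies.

Given $k$, let $t$ be the start of the lock containing $k$, or $t=k$ if there is none. Let $i\le t$ be the last time with $\|x(i)\|\le1$. No lock $[j,j+n)$ meets $[i,t)$, since that would give $i<j+n\le t$ and contradict the choice of $i$. On $(i,t)$ we have $\|x\|>1$, so the mode is 1. No packet in $(i,t)$ is genuine, since it would start a lock. Hence
$$\|x(k)\|\le C\lambda^{t-i}.$$
As $t$ takes at most $n$ values, $\mathbb P(t-i>d)\le n\theta^d$. It follows that $\mathbb E\|x(k)\|^q\le C$.

By (C.2), (C.3) and Hölder's inequality, for all $k$ and $d\ge0$,
$$\mathbb E\|x(k)\|^2\le\delta(L+1)^{2d}+Ce^{-cd}.$$
The choice $d=\ln(1/\delta)/(4\ln(L+1))$ gives $\psi\le C\delta^c$.

**Part (b).** Divide time into epochs $(k_0,k_0+\ell]$ with $k_0=0,\ell,2\ell,\dots$. Condition on the history through time $k_0$, and let $p=\sigma(k_0)$. Choose a unit vector $v_p$ with
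$$\|A_p^{\ell-1}v_p\|\ge\rho^{\ell-1}>1/\delta.$$
Consider two continuations, with $w(k_0)=-\delta v_p$ and $w'(k_0)=\delta v_p$, and with no disturbance in $(k_0,k_0+\ell)$. Equip them with the attacks of Lemma 2 for $\Delta(k)=2\delta A_p^{k-k_0-1}v_p$. The actual attack selects one continuation by a fair coin.

Suppose that, under the coupling, neither copy switches or leaves $\mathbb B$ during the epoch. By induction they receive the same packets and differ by $\Delta(k)$ throughout the epoch. This is impossible, because $\|\Delta(k_0+\ell)\|>2$.

So the actual system switches or leaves $\mathbb B$ in each epoch with conditional probability at least $1/2$. Summing over $J$ epochs,
$$\mathbb EN(J\ell)+\sum_{k=1}^{J\ell}\mathbb E\|x(k)\|^2\ge J/2.$$
Divide by $J\ell$ and let $J\to\infty$. ∎
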